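\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Uex}{U^{\mathrm{ex}}_d}
\newcommand{\Ucall}{U^{\mathrm{call}}_d}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\re}{Re}

\title{Minimal Depth for Deep Calibration of Cross-Correlated (Rough) Stochastic Volatility Models}
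\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many hidden layers a neural network needs to approximate basket call and basket exchange prices on $d$ assets, as functions of the model parameters, with size polynomial in $d$ and in the reciprocal of the $L^2$-accuracy $\varepsilon$. The assets are coupled by one common Brownian motion and their parameters lie in a compact box. We cover the cross-correlated Heston model of Biagini, Gonon and Walter, under the Feller condition and a moment condition, and a truncated rough Bergomi analogue. Two hidden layers suffice for every sampling measure. One does not, whatever the weights and the activation function, although it does when only spots and strike vary. For the exchange option, with parameters drawn uniformly from any such box in which the correlations vary, one hidden layer needs $d^{c\log(1/\varepsilon)}$ neurons for large $d$ and $e^{-\sqrt d}\le\varepsilon\le\varepsilon_0$, while two hidden layers achieve size linear in $d$. The order of this exponent is attained in the Black--Scholes case. For the plain basket call, if spots vary and correlations can take both signs, we construct sampling measures under which accuracy $d^{-1/2}$ requires $\exp(cd^{1/7})$ neurons in one hidden layer.
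\end{abstract}

{\small\textbf{\textit{Keywords:}} deep calibration, depth separation, Heston model, rough volatility, basket option, curse of dimensionality, lower bound

\textbf{\textit{MSC2020 classification:}} 41A63, 68T07, 91G60}

\section{Introduction}
In this paper we find the smallest depth at which neural networks approximate basket option prices, as functions of the parameters of a cross-correlated stochastic volatility model, without the curse of dimensionality (CoD). The answer is two hidden layers. For these models and payoffs, this settles how far the depth of the networks of Biagini, Gonon and Walter \cite{BGW} can be reduced.

Two-step deep calibration \cite{BS,HMT} trains a network on the map from model parameters to option prices and then fits the parameters to market quotes using the trained network. The first step is justified in \cite{BGW}. There, deep ReLU networks (DNNs) of size $\mathfrak C d^{\mathfrak p}\varepsilon^{-\mathfrak q}$ are shown to reach accuracy $\varepsilon$ in $L^2(\mu^d)$, for every sampling measure $\mu^d$ with polynomially bounded second moments. These networks unroll an Euler scheme, so their depth grows like a power of $d$ and $\varepsilon^{-1}$. One might hope that a single hidden layer is enough. If only the spots and the strike vary, a Monte Carlo average of basket payoffs is such a network (compare \cite{GHJW}), and for certain non-degenerate Black--Scholes type models even a random hidden layer suffices \cite{Gonon}. We show that this fails once the model parameters are inputs.

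More precisely, let each of $d$ assets have its own parameter vector in a compact box $\Z$, one entry of which is its correlation with a common Brownian motion. We assume that terminal prices are non-negative, H\"older continuous in $L^2$ with respect to the parameters, and positively correlated with their driving noise. We prove the following.
\begin{enumerate}
\item[(a)] Consider the option to exchange one equally weighted basket for another, scaled to have a $1$-Lipschitz payoff. Under the uniform distribution on $\Z^d$, a network with one hidden layer and error $e^{-Ck}$ has more than $(cd/k)^{2k}$ neurons, for every integer $1\le k\le cd$ (Theorem \ref{ThmExchange}). This holds even if only the correlations vary, in an arbitrarily short interval.
\item[(b)] Suppose that prices are proportional to the spots, that the spots vary, and that correlations can take both signs. Then there are measures on $\Z^d$ under which the at-the-money basket call needs $\exp(cd^{1/7})$ neurons in one hidden layer at accuracy $d^{-1/2}$ (Theorem \ref{ThmCall}).
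\item[(c)] With two hidden layers, both prices are approximated with polynomial size under every probability measure on $\Z^d$. In the situation of (a), size $\mathfrak C d\varepsilon^{-\mathfrak q}$ suffices (Theorem \ref{ThmTwo}).
\end{enumerate}
The lower bounds allow arbitrary real weights and a different activation function at each neuron. They use no complexity-theoretic hypothesis. We do not optimise the exponent $\mathfrak q$, and we prove no lower bound for deeper networks.

We apply these results to the cross-correlated version of the Heston model \cite{Heston} proposed in \cite{BGW}, under the Feller condition and a moment condition. We treat the price itself, without stopping the process. In the Black--Scholes case, with correlations uniform on a compact subinterval of $(-1,1)$, we show that the minimal width in (a) is $\exp(\Theta(\log d\,\log\varepsilon^{-1}))$ for large $d$ and $e^{-\sqrt d}\le\varepsilon\le\varepsilon_0$. For a measure on perfectly correlated Black--Scholes assets we obtain a bound that is exponential in $d$. Statements (a)--(c) also hold for a multi-asset version of the rough Bergomi model \cite{BFG}, truncated as in \cite{BGW}.

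Our work belongs to the literature on depth separation. Eldan and Shamir \cite{ES} separated one hidden layer from two under a heavy-tailed measure, and Daniely \cite{Daniely} did so on a product of spheres under a bound on the weights; see also \cite{GGJ,SRV}. Recent separations concern compactly supported measures with unrestricted weights \cite{Safran}, the Gaussian measure \cite{BGO} and product measures \cite{Product}. We do not claim the rank method behind our Lemmas \ref{LemCube} and \ref{LemSphere} as new. Integrating a ridge function against derivatives of a density produces a tensor of rank one, as in \cite{JSA}, and \cite{Product} uses such a rank-one test for lower bounds on the cube. Lemma \ref{LemSphere} combines Daniely's harmonic expansion with a dimension count related to that in \cite{AYB}.

The hard functions in these separations are designed for the purpose. Here the target is an expectation prescribed by the model, in general without a closed form. To our knowledge, no superpolynomial lower bound was known for European prices as functions of model parameters. The difficulty in (a) is to bound averaged derivatives of the price from below, up to order proportional to $d$. Given the common factor, the two baskets are independent and, after averaging over their parameters, identically distributed. This turns the relevant derivative into the integral of a squared modulus, so that nothing cancels. The integrand is not zero, because a non-negative price cannot be an affine function of a Gaussian factor.

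Section \ref{SecGeneral} proves (a)--(c) for a general cross-correlated model. Section \ref{SecHeston} treats the Heston model and its Black--Scholes case, and Section \ref{SecBergomi} the rough Bergomi model. Terminology and three auxiliary proofs are in the Appendix.

\section{Deep Calibration of Cross-Correlated Models with Square-Integrable Prices}\label{SecGeneral}
Fix $T>0$ and independent standard Brownian motions $\tilde W^0,\tilde W^1,\tilde B^1,\tilde W^2,\tilde B^2,\dots$ on $[0,T]$, defined on $(\Omega,\mathcal F,\Q)$. We write $\|\cdot\|_2$ for the norm of $L^2(\Q)$. Each asset has a parameter vector $z=(y,\rho)$ in a compact box $\Z=\mathcal Y\times\mathcal I\subset\R^s$. Here $\mathcal I\subseteq[-1,1]$ is an interval of positive length, and $y$ collects the initial values and the remaining parameters. Sides of $\mathcal Y$ may be single points. The discounted terminal price of asset $i$ is
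\begin{equation}\label{Model}
X^i(z)=F(y,\bar W^{i,\rho},\tilde B^i),\qquad \bar W^{i,\rho}:=\rho\tilde W^0+\sqrt{1-\rho^2}\,\tilde W^i,
\end{equation}
for a measurable map $F:\mathcal Y\times C([0,T])^2\to\R$.

\begin{assumption}[Structural Assumptions]\label{AssModel}
There are $C>0$ and $\gamma\in(0,1)$ such that for all $z,z'\in\Z$:
\begin{enumerate}
\item[(i)] $X^1(z)\ge0$ and $X^1(z)\in L^2(\Q)$;
\item[(ii)] $\|X^1(z)-X^1(z')\|_2\le C|z-z'|^\gamma$;
\item[(iii)] $\E[X^1(z)\bar W^{1,\rho}_T]>0$.
\end{enumerate}
\end{assumption}

The next criterion will be used for both of our examples.

\begin{lemma}\label{LemVerify}
Let $X^1(z)=x\exp(\int_0^T\sigma^z_t\diff\bar W^{1,\rho}_t-\frac12\int_0^T(\sigma^z_t)^2\diff t)$, where $x>0$ is a coordinate of $y$ and $\sigma^z$ is positive, continuous and adapted. Suppose that these stochastic exponentials are martingales and that, for some $q>2$, $C>0$ and all $z,z'\in\Z$,
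\[
\E[X^1(z)^q]+\E\int_0^T(\sigma_t^z)^2\diff t\le C,\qquad \E\int_0^T|\sigma_t^z-\sigma_t^{z'}|^2\diff t\le C|z-z'|.
\]
Then Assumption \ref{AssModel} holds.
\end{lemma}
\begin{proof}
See Appendix \ref{AppProofs}.
\end{proof}

For $\mathbf z=(z_1,\dots,z_d)\in\Z^d$ we study the pricing functions
\[
\Uex(\mathbf z):=\E\Big[\Big(\frac1{\sqrt d}\sum_{i=1}^de_iX^i(z_i)\Big)^+\Big],\qquad
\Ucall(\mathbf z):=\E\Big[\Big(\frac1d\sum_{i=1}^dX^i(z_i)-K\Big)^+\Big].
\]
For the exchange option $d=2n$ is even, $e_i=1$ for $i\le n$ and $e_i=-1$ for $i>n$. Each payoff is a single ReLU neuron and is $1$-Lipschitz.

For $N\ge1$, let $\mathcal R_N$ be the set of sums $\sum_{j=1}^Ng_j(w_j\cdot\mathbf z)$ of ridge functions, with arbitrary vectors $w_j$ and locally bounded Borel functions $g_j:\R\to\R$. It contains every network with one hidden layer of $N$ neurons and locally bounded Borel activations. We put
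\[
\mathsf N(U,\mu,\varepsilon):=\inf\{N:\ \|U-f\|_{L^2(\mu)}\le\varepsilon\text{ for some }f\in\mathcal R_N\}.
\]
Constants may depend on $T$, $F$, $\Z$ and the measure $\alpha$ below, but never on $d$, $\varepsilon$, $k$ or $m$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Conditioning on the common factor}
Let $\G:=\sigma(\tilde W^0)$. We always take the version of $\E[\,\cdot\mid\G]$ obtained by integrating out the other Brownian motions. Given $\G$, the assets are independent.

\begin{lemma}\label{LemChaos}
Suppose Assumption \ref{AssModel} holds and let $\alpha_1$ be a probability measure on $\mathcal Y$. There are orthogonal $\G$-measurable random variables $J_0,J_1,\dots$ with $\sum_j\|J_j\|_2^2<\infty$ such that, for every $\rho\in\mathcal I$,
\begin{equation}\label{Mehler}
\int\E[X^1(y,\rho)\mid\G]\,\alpha_1(\diff y)=\sum_{j\ge0}\rho^jJ_j\quad\text{in }L^2(\Q).
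\end{equation}
Moreover, $J_0$ is constant, $J_1$ is a non-degenerate centred Gaussian variable, and $J_j\ne0$ for some $j\ge2$.
\end{lemma}
\begin{proof}
Let $J_j$ be the projection of $J:=\int\E[F(y,\tilde W^0,\tilde B^1)\mid\G]\,\alpha_1(\diff y)$ onto the $j$-th Wiener chaos of $\tilde W^0$. Then \eqref{Mehler} is Mehler's formula \cite[Section 1.4]{Nualart}. Negative $\rho$ are included, since changing the sign of the path multiplies the $j$-th chaos by $(-1)^j$. By (iii) we have $\E[J\tilde W^0_T]>0$, so $J_1\neq0$. If all $J_j$ with $j\ge2$ vanished, $J$ would be a non-degenerate Gaussian variable. This contradicts $J\ge0$.
\end{proof}

\begin{assumption}[Sampling Measure]\label{AssMeasure}
The measure $\alpha=\alpha_1\otimes\alpha_2$ is a product of probability measures on $\mathcal Y$ and $\mathcal I$, and $\alpha_2$ dominates a positive multiple of Lebesgue measure on some interval of positive length.
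\end{assumption}

The uniform distribution on $\Z$ is an example, and $\alpha_1$ may be a point mass. Under Assumption \ref{AssMeasure} we fix a decomposition
\begin{equation}\label{Mixture}
\alpha_2(\diff\rho)=\beta p(\rho)\diff\rho+(1-\beta)\alpha_0(\diff\rho).
\end{equation}
Here $\beta\in(0,1)$, $\alpha_0$ is a probability measure, and $p=\chi^4$ is a probability density, where $\chi\in C_c^\infty(\R)$ is supported in a subinterval of $\mathcal I\setminus\{0\}$. The fourth power ensures that $p'$ and $p''$ vanish wherever $p$ does, and that $p'/p$ and $p''/p$ belong to $L^2(p)$. Define the $\G$-measurable functions
\begin{gather*}
\phi(t,\rho):=\int\E[e^{\ii tX^1(y,\rho)}\mid\G]\,\alpha_1(\diff y),\qquad \bar\phi(t):=\int\phi(t,\rho)\,\alpha_2(\diff\rho),\\
\Gamma(t):=\iint\phi(t,u)\phi(t,u')\,(\partial_u-\partial_{u'})^2[p(u)p(u')]\diff u\diff u'.
\end{gather*}

\begin{lemma}\label{LemGamma}
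Suppose Assumptions \ref{AssModel} and \ref{AssMeasure} hold. There are constants $L\ge1$, $t_0>0$ and an event $E\in\G$ with $\Q(E)>0$ on which
\[
|\Gamma(t)|\ge t/L\quad\text{and}\quad|\bar\phi(t)|\ge e^{-Lt^2}\qquad\text{for all }t\in[0,t_0].
\]
\end{lemma}
\begin{proof}
By \eqref{Mehler} and integration by parts,
\[
\mathfrak m:=\iint\E[X^1(y,\rho)\mid\G]\,\alpha_1(\diff y)\,p''(\rho)\diff\rho=\sum_{j\ge2}j(j-1)J_j\int\rho^{j-2}p(\rho)\diff\rho.
\]
None of the last integrals vanishes, since $\rho$ has constant sign on the support of $p$. Thus $\mathfrak m\ne0$ in $L^2(\Q)$ by Lemma \ref{LemChaos}. Let $\mathfrak s$ be the integral of $\E[X^1(y,\rho)^2\mid\G]$ against the finite measure $\alpha_1\otimes(\alpha_2+(p+|p'|+|p''|)\diff\rho)$. Since $\E[\mathfrak s]<\infty$, the event $E:=\{\mathfrak s\le L,\ |\mathfrak m|\ge1/L\}$ has positive probability for large $L$.

We have $|e^{\ii x}-1-\ii x|\le x^2/2$ and $\int p'=\int p''=0$. Hence, on $E$ and with deterministic constants,
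\[
\int\phi\,p=1+O(t),\qquad\int\phi\,p'=O(t),\qquad\int\phi\,p''=\ii t\mathfrak m+O(t^2).
\]
It follows that $\Gamma=2(\int\phi p)(\int\phi p'')-2(\int\phi p')^2=2\ii t\mathfrak m+O(t^2)$ as $t\to0$, which gives the first bound. For the second, $\re\bar\phi(t)\ge1-Lt^2/2\ge e^{-Lt^2}$ on $E$ whenever $Lt^2\le1$.
\end{proof}

\subsection{Rank bounds for shallow networks}
We will use the following fact twice. If $A$ is a real $R\times R$ matrix of rank at most $N$ and $\Lambda\in\R$, then
\begin{equation}\label{Rank}
\|\Lambda I-A\|_F^2\ge\Lambda^2(R-N),
\end{equation}
as one sees by applying $\Lambda I-A$ to an orthonormal basis of $\ker A$.

Let $1\le k\le m$. Write the coordinates of $\R^{4m}$ as $2m$ pairs $(u_j,u_j')$, and set
\[
P:=\prod_{j=1}^{2m}p(u_j)p(u'_j),\qquad \mathcal D_S:=\prod_{j\in S}(\partial_{u_j}-\partial_{u'_j}).
\]
Let $\mathcal S$ be the family of sets $S$ consisting of $k$ elements of $\{1,\dots,m\}$ and $k$ elements of $\{m+1,\dots,2m\}$.

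\begin{lemma}\label{LemCube}
There is a constant $c_1\ge1$, depending only on $p$, with the following property. Let $G$ be a bounded Borel function on the support of $P$ that is symmetric in its first $2m$ and in its last $2m$ coordinates. Then $\Lambda(G):=\int G\,\mathcal D_S^2P$ is the same for all $S\in\mathcal S$, and every $f\in\mathcal R_N$ satisfies
\[
\|G-f\|^2_{L^2(P)}\ge c_1^{-k}\Lambda(G)^2\bigg(\binom mk^2-N\bigg).
\]
\end{lemma}
\begin{proof}
For $h\in L^2(P)$ consider the matrix $M(h):=(\int h\,\mathcal D_S\mathcal D_{S'}P)_{S,S'\in\mathcal S}$.

First let $h(\mathbf u)=g(w\cdot\mathbf u)$. The smooth function $\mathbf a\mapsto\int h(\mathbf u)P(\mathbf u+\mathbf a)\diff\mathbf u$ has the form $H(w\cdot\mathbf a)$ with $H$ smooth. Differentiating at $\mathbf a=0$ gives
\[
M(h)_{S,S'}=H^{(4k)}(0)\prod_{j\in S}(w_j-w'_j)\prod_{j\in S'}(w_j-w'_j).
\]
Thus $M(f)$ has rank at most $N$.

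Next, if $j\in S\triangle S'$, swapping $u_j$ and $u'_j$ fixes $G$ and changes the sign of $\mathcal D_S\mathcal D_{S'}P$. So $M(G)$ is diagonal. Permuting the pairs within each half shows that $M(G)=\Lambda(G)I$.

Finally, put $\psi_r:=(\partial_u-\partial_{u'})^r(p\otimes p)/(p\otimes p)$ for $r=0,1,2$. These functions lie in $L^2(p\otimes p)$. They are orthogonal, because $\psi_0=1$, the other two have mean zero, and under the swap $\psi_1$ is odd while $\psi_2$ is even. Let $C_p\ge1$ bound their squared norms. We have
\[
\frac{\mathcal D_S\mathcal D_{S'}P}{P}=\prod_{j=1}^{2m}\psi_{r_j}(u_j,u_j'),\qquad r:=\mathbf 1_S+\mathbf 1_{S'}.
\]
These products are orthogonal in $L^2(P)$ for distinct $r$, and their squared norms are at most $C_p^{4k}$. Each $r$ arises from at most $2^{4k}$ pairs $(S,S')$. Bessel's inequality therefore gives $\|M(h)\|_F^2\le(2C_p)^{4k}\|h\|^2_{L^2(P)}$. Taking $h=G-f$ and using \eqref{Rank} proves the claim with $c_1:=(2C_p)^4$.
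\end{proof}

\begin{lemma}\label{LemSphere}
Let $\varsigma_m$ be the uniform distribution on $\mathbb S^{m-1}\times\mathbb S^{m-1}$. There is an absolute constant $c_2>0$ such that for $m\ge10$, $N\le2^{m-3}$ and $f\in\mathcal R_N$,
\[
\Big(\int\big(|\xi\cdot\zeta|-f(\xi,\zeta)\big)^2\varsigma_m(\diff\xi,\diff\zeta)\Big)^{1/2}\ge c_2m^{-5/4}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{AppProofs}.
\end{proof}

\subsection{Shallow approximation of the pricing function}
\begin{theorem}\label{ThmExchange}
Suppose Assumptions \ref{AssModel} and \ref{AssMeasure} hold. There are constants $c_3,c_4>0$ such that for every even $d$ and every integer $1\le k\le c_3d$,
\[
\mathsf N\big(\Uex,\alpha^{\otimes d},e^{-c_4k}\big)>\Big(\frac{c_3d}{k}\Big)^{2k}.
\]
In particular, no bound of the form $\mathsf N(\Uex,\alpha^{\otimes d},\varepsilon)\le C(\varepsilon)d^{\mathfrak p}$ holds for all $d$ and $\varepsilon$ with a fixed exponent $\mathfrak p$.
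\end{theorem}
\begin{proof}
Let $d=2n$ and take $L,t_0,E$ from Lemma \ref{LemGamma}. Choose $c_3\le\beta/32$ so small that $k\le c_3d$ implies
\begin{equation}\label{Smallk}
2\sqrt{k/n}\le t_0,\qquad 5Lk\le\beta n/8.
\end{equation}
Put $m:=\lfloor\beta n/4\rfloor$ and $R:=\binom mk^2$. By \eqref{Smallk} we have $m\ge\beta n/8\ge k$, and so
\begin{equation}\label{SizeR}
R\ge\Big(\frac{\beta n}{8k}\Big)^{2k}\ge2\Big(\frac{c_3d}k\Big)^{2k}.
\end{equation}
Let $f\in\mathcal R_N$ with $N\le R/2$. We bound its error from below in three steps.

\textit{Step One: reduction to a smooth density.} By \eqref{Mixture}, we can sample $\alpha^{\otimes d}$ as follows. Each asset is independently declared \emph{active} with probability $\beta$. Its correlation is drawn from $p$ if it is active, and from $\alpha_0$ otherwise. The numbers $l,l'$ of active assets in the two baskets are independent, with probabilities $\beta_l:=\binom nl\beta^l(1-\beta)^{n-l}$.

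Condition on an active set with $l,l'\ge2m$. Keep as variables the correlations of the first $2m$ active assets of each basket, and average $\Uex$ and $f$ over all other inputs. The kept variables have density $P$ and are independent of the others. The average of $f$ is again in $\mathcal R_N$. The average $G_{l,l'}$ of $\Uex$ depends on the active set only through $l,l'$, and it has the symmetry required in Lemma \ref{LemCube}. Jensen's inequality, Lemma \ref{LemCube} and the Cauchy--Schwarz inequality give
\begin{equation}\label{StepOne}
\|\Uex-f\|^2_{L^2(\alpha^{\otimes d})}\ge\frac{R}{2c_1^k}\sum_{l,l'\ge2m}\beta_l\beta_{l'}\Lambda(G_{l,l'})^2\ge\frac{R}{2c_1^k}\bar\Lambda^2,
\end{equation}
where $\bar\Lambda:=\sum_{l,l'\ge2m}\beta_l\beta_{l'}\Lambda(G_{l,l'})$.

\textit{Step Two: a formula without cancellation.} The identity $x^+=\frac x2+\frac1\pi\int_0^\infty(1-\cos tx)t^{-2}\diff t$ and conditional independence yield
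\begin{equation}\label{Fourier}
\Uex(\mathbf z)=\frac1{2\sqrt d}\sum_{i=1}^de_i\E[X^i(z_i)]+\frac1{\pi\sqrt d}\int_0^\infty\E\Big[1-\re\prod_{i=1}^d\E[e^{\ii e_itX^i(z_i)}\mid\G]\Big]\frac{\diff t}{t^2}.
\end{equation}
The integrand is non-negative and its integral is bounded in $\mathbf z$, so Fubini's theorem applies below. The first term of \eqref{Fourier} and the constant $1$ do not depend on the correlations. They therefore vanish on integration against $\mathcal D_S^2P$.

Write $\phi_1:=\int\phi\,p\diff\rho$ and $\phi_0:=\int\phi\diff\alpha_0$. We average the product in \eqref{Fourier} and integrate it against $\mathcal D_S^2P$. In the first basket, each of the $k$ pairs in $S$ contributes a factor $\Gamma$, every other active asset contributes $\phi_1$, and every inactive asset contributes $\phi_0$. The second basket contributes the complex conjugates of such factors. With $\Psi_l:=\Gamma^k\phi_1^{l-2k}\phi_0^{n-l}$, this gives
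\[
\Lambda(G_{l,l'})=-\frac1{\pi\sqrt d}\int_0^\infty\re\E\big[\Psi_l(t)\overline{\Psi_{l'}(t)}\big]\frac{\diff t}{t^2}.
\]
Summing over $l$ and $l'$, we obtain
\begin{equation}\label{Square}
\bar\Lambda=-\frac1{\pi\sqrt d}\int_0^\infty\E\big[|\Psi(t)|^2\big]\frac{\diff t}{t^2},\qquad\Psi:=\sum_{l\ge2m}\beta_l\Psi_l.
\end{equation}

\textit{Step Three: one band of frequencies.} To bound $|\bar\Lambda|$ from below, we may restrict \eqref{Square} to the event $E$ and to $t\in[\sqrt{k/n},2\sqrt{k/n}]$. We have $|\phi_0|,|\phi_1|\le1$ and $\bar\phi=\beta\phi_1+(1-\beta)\phi_0$. The binomial theorem gives
\[
|\Psi|\ge|\phi_1^{2k}\Psi|=|\Gamma|^k\Big|\sum_{l\ge2m}\beta_l\phi_1^l\phi_0^{n-l}\Big|\ge|\Gamma|^k\Big(|\bar\phi|^n-\sum_{l<2m}\beta_l\Big).
\]
Since $2m\le\beta n/2$, Chernoff's bound and \eqref{Smallk} show that $\sum_{l<2m}\beta_l\le e^{-\beta n/8}\le\frac12e^{-4Lk}$. On the chosen set, Lemma \ref{LemGamma} gives $|\bar\phi|^n\ge e^{-4Lk}$ and $|\Gamma|\ge\sqrt{k/n}/L$. Hence $|\Psi|\ge\frac12(k/n)^{k/2}(Le^{4L})^{-k}$ there. The integral of $t^{-2}$ over the band is $\frac12\sqrt{n/k}$, so
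\[
|\bar\Lambda|\ge\frac{\Q(E)}{8\pi\sqrt{2k}}\Big(\frac kn\Big)^k(Le^{4L})^{-2k}.
\]
We insert this and the first inequality of \eqref{SizeR} into \eqref{StepOne}. The powers of $k/n$ cancel, and
\[
\|\Uex-f\|^2_{L^2(\alpha^{\otimes d})}\ge\frac{\Q(E)^2}{256\pi^2k}\Big(\frac{\beta^2}{64c_1L^4e^{16L}}\Big)^k>e^{-2c_4k}
\]
for a sufficiently large constant $c_4$. This proves the first claim. The second follows by fixing $k>\mathfrak p/2$ and letting $d\to\infty$.
\end{proof}

The results of \cite{BGW} are not restricted to product measures. If assets are grouped into sectors that share their parameters, a much larger lower bound holds, already for the plain basket call.

\begin{theorem}\label{ThmCall}
Suppose Assumption \ref{AssModel} holds and $0$ is an interior point of $\mathcal I$. Suppose further that $F$ is proportional to a coordinate $x$ of $y$, which ranges over $[x_0-\delta,x_0+\delta]\subset(0,\infty)$ with $\delta>0$. Fix the other coordinates of $y$, and let the strike $K$ be the mean of $X^1(z)$ for $x=x_0$. Then there is $c_5>0$ such that for every sufficiently large $d$ some probability measure $\mu^d$ on $\Z^d$ satisfies
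\[
\mathsf N\big(\Ucall,\mu^d,d^{-1/2}\big)\ge\exp(c_5d^{1/7}).
\]
\end{theorem}
\begin{proof}
Write $X^i(z)=xY^i(\rho)$. Lemma \ref{LemChaos}, applied to a point mass and divided by $x$, gives $\E[Y^i(\rho)\mid\G]=\sum_j\rho^jJ_j$. In particular $K=x_0J_0$.

Let $10\le m\le d/2$, let $h:=\lfloor d/(2m)\rfloor$, and let $r>0$ satisfy $[-r,r]\subseteq\mathcal I$. Given $\xi,\zeta\in\mathbb S^{m-1}$, assign spots and correlations as follows. For each $j\le m$, a group of $h$ assets receives $(x_0+\delta\xi_j,r\zeta_j)$, and another group of $h$ assets receives $(x_0-\delta\xi_j,-r\zeta_j)$. The remaining assets receive $(x_0,0)$. This defines an affine map $(\xi,\zeta)\mapsto\mathbf z$, and we let $\mu^d$ be the image of $\varsigma_m$. By construction,
\[
\sum_ix_i=dx_0,\qquad\sum_ix_i\rho_i=2h\delta r\,\xi\cdot\zeta,\qquad\sum_i\rho_i^2=2hr^2.
\]
By conditional independence, the basket $d^{-1}\sum_iX^i(z_i)$ is within $Cd^{-1/2}$ of its conditional mean in $L^2(\Q)$. Also $\|\sum_{j\ge2}\rho^jJ_j\|_2\le C\rho^2$. Therefore
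\[
\Big\|\frac1d\sum_iX^i(z_i)-K-\frac{2h}d\delta r(\xi\cdot\zeta)J_1\Big\|_2\le C\Big(\frac{r^2}m+d^{-1/2}\Big).
\]
Since $J_1$ is symmetric, it follows that
\[
\Big|\Ucall(\mathbf z)-\frac{2h}d\delta r\,\E[J_1^+]\,|\xi\cdot\zeta|\Big|\le C\Big(\frac{r^2}m+d^{-1/2}\Big).
\]
Here $\E[J_1^+]>0$ and $2h/d\ge1/(2m)$. Composition with an affine map preserves $\mathcal R_N$. By Lemma \ref{LemSphere}, every $f\in\mathcal R_N$ with $N\le2^{m-3}$ thus satisfies
\[
\|\Ucall-f\|_{L^2(\mu^d)}\ge c\,rm^{-9/4}-Cr^2/m-Cd^{-1/2}.
\]
Take $r$ to be a sufficiently small constant times $m^{-5/4}$. The right-hand side is then at least $cm^{-7/2}-Cd^{-1/2}$. This exceeds $d^{-1/2}$ when $m$ is the integer part of a sufficiently small constant times $d^{1/7}$.
\end{proof}

\begin{remark}
These lower bounds are caused by calibration. Suppose that $X^i=x_iY^i$ and that only the spots and the strike are inputs. Then the average of either payoff over $M$ samples of $(Y^1,\dots,Y^d)$ is a ReLU network with one hidden layer of $M$ neurons. Its expected squared error is at most $Cd/M$ at every input, so polynomial size suffices under every sampling measure.
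\end{remark}

\begin{remark}
Theorem \ref{ThmExchange} also applies within the globally Lipschitz class of \cite[Theorem 2.1]{BGW}. Take $\diff X^i_t=\min((X^i_t)^+,1)\diff\bar W^{i,\rho_i}_t$ with $X_0^i=1$. Each non-zero coefficient is a H\"older function of the two bounded quantities $\min(x_i^+,1)$ and $\rho_i$, so it can be approximated by DNNs at a polynomial rate. Assumption \ref{AssModel} follows from pathwise uniqueness, Gronwall's inequality and It\^o's isometry. Hence that theorem becomes false if its networks are required to have one hidden layer, even for a payoff consisting of one neuron.
\end{remark}

\subsection{DNN approximation of the pricing function}
We now show that one hidden layer more than the payoff has is always enough. The first layer is built separately for each asset and does not depend on the Brownian paths.

\begin{lemma}\label{LemFeatures}
Suppose Assumption \ref{AssModel} holds. There is $c_6>0$ such that for each $\delta\in(0,1)$ there are $N_\delta\le C\delta^{-c_6}$ deterministic pairs $(w_j,b_j)\in\R^s\times\R$ and square-integrable functionals $A_j$ for which
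\[
\tilde X^i(z):=\sum_{j=1}^{N_\delta}A_j(\tilde W^0,\tilde W^i,\tilde B^i)\,(w_j\cdot z+b_j)^+
\]
satisfies $\sup_{z\in\Z}\|X^i(z)-\tilde X^i(z)\|_2\le\delta$.
\end{lemma}
\begin{proof}
See Appendix \ref{AppProofs}.
\end{proof}

\begin{theorem}\label{ThmTwo}
Suppose Assumption \ref{AssModel} holds. There are $\mathfrak C,\mathfrak q>0$ such that the following holds for all $d$ and $\varepsilon\in(0,1/2)$.
\begin{enumerate}
\item[(i)] Let $\varphi:\R^d\times\R^{d'}\to\R$ be a DNN with $h\ge1$ hidden layers that is $\ell$-Lipschitz in its first argument, with $\ell\ge1$. Let $\mu$ be any probability measure on $\Z^d\times\R^{d'}$. Then $(\mathbf z,K)\mapsto\E[\varphi((X^i(z_i))_{i\le d},K)]$ is approximated to accuracy $\varepsilon$ in $L^2(\mu)$ by a DNN with $h+1$ hidden layers and size at most $\mathfrak C\size(\varphi)(d\ell/\varepsilon)^{\mathfrak q}$.
\item[(ii)] For even $d$ and any probability measure $\alpha$ on $\Z$, the function $\Uex$ is approximated to accuracy $\varepsilon$ in $L^2(\alpha^{\otimes d})$ by a DNN with two hidden layers and size at most $\mathfrak Cd\varepsilon^{-\mathfrak q}$.
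\end{enumerate}
\end{theorem}
\begin{proof}
Let $U$ be the pricing function. Let $\hat U$ be the average of $M$ independent copies of the random function $(\mathbf z,K)\mapsto\varphi((\tilde X^i(z_i))_{i\le d},K)$.

Every realisation of $\hat U$ is a DNN with $h+1$ hidden layers. Its first hidden layer consists of the units $(w_j\cdot z_i+b_j)^+$, together with $(\pm K_l)^+$ for the coordinates $K_l$ used by $\varphi$. The arguments of each copy of $\varphi$ are linear in these units, and we merge these linear maps into the first affine map of that copy. Each weight of that map is replaced by at most $N_\delta+2$ weights. Thus
\begin{equation}\label{SizeTwo}
\size(\hat U)\le CN_\delta\big(d+M\size(\varphi)\big).
\end{equation}
At each input, the squared bias of $\hat U$ is at most $\ell^2d\delta^2$, and its variance is at most $C\ell^2d/M$. Take $\delta=\varepsilon/(2\ell\sqrt d)$ and $M=\lceil2C\ell^2d\varepsilon^{-2}\rceil$. Then $\E\|U-\hat U\|^2_{L^2(\mu)}\le\varepsilon^2$, so some realisation proves (i).

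For (ii), let $H^i$ be either $X^i-\tilde X^i$ or $\tilde X^i$. Under $\alpha^{\otimes d}\otimes\Q$, the variables $H^i(z_i)$ are i.i.d.\ given $\G$. Since $\sum_ie_i=0$, their conditional means cancel and
\[
\int\Big\|\frac1{\sqrt d}\sum_ie_iH^i(z_i)\Big\|_2^2\,\alpha^{\otimes d}(\diff\mathbf z)\le\sup_{z\in\Z}\|H^1(z)\|_2^2.
\]
Hence $\E\|\Uex-\hat U\|^2_{L^2(\alpha^{\otimes d})}\le\delta^2+C/M$. We take $\delta=\varepsilon/2$ and $M=\lceil2C\varepsilon^{-2}\rceil$, and apply \eqref{SizeTwo} with $\size(\varphi)=d+1$.
\end{proof}

\section{Deep Calibration of the Cross-Correlated Heston Model}\label{SecHeston}
In the model of \cite[Section 3]{BGW}, an asset with parameters $z=(x,v,a,b,\nu,\rho_V,\rho)$ follows
\begin{equation}\label{CCH}
\begin{cases}
\diff X^i_t=\sqrt{V_t^i}\,X_t^i\diff\bar W^{i,\rho}_t,\quad X_0^i=x,\\[1mm]
\diff V^i_t=a(b-V_t^i)\diff t+\nu\sqrt{V_t^i}\diff\bar B^i_t,\quad V_0^i=v,\\[1mm]
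\bar B^i=\rho_V\bar W^{i,\rho}+\sqrt{1-\rho_V^2}\,\tilde B^i.
\end{cases}
\end{equation}
We set $X^i(z):=X^i_T$. We allow $\nu=0$, so that the choice $\nu=0$, $b=v$ gives the Black--Scholes model.

\begin{assumption}\label{AssHeston}
The compact box $\Z$ is contained in $(0,\infty)^4\times[0,\infty)\times[-1,1]^2$. The Feller condition $2ab\ge\nu^2$ holds on $\Z$, and $\sup_{z\in\Z}\E[X^1(z)^q]<\infty$ for some $q>2$.
\end{assumption}

\begin{remark}
The moment condition holds for every $T$ if $\nu\le\bar\nu$ and $a\ge2q\bar\nu$ on $\Z$ for some $\bar\nu>0$. Indeed, It\^o's formula then shows that $(X_t^1)^q\exp(q(V^1_t-abt)/\bar\nu)$ is a supermartingale.
\end{remark}

\subsection{Minimal depth for the pricing function}
\begin{lemma}\label{LemHeston}
Under Assumption \ref{AssHeston}, the model \eqref{CCH} has the form \eqref{Model} and satisfies Assumption \ref{AssModel}.
\end{lemma}
\begin{proof}
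We check the hypotheses of Lemma \ref{LemVerify} for $\sigma:=\sqrt{V^1}$. The price is a martingale by \cite[Proposition 2.5]{AP}, and $\E[V^1_t]\le\max(v,b)$. By the Feller condition $\sigma$ is positive, and It\^o's formula gives
\begin{equation}\label{Lamperti}
\diff\sigma_t=\Big(\frac\kappa{\sigma_t}-\frac a2\sigma_t\Big)\diff t+\frac\nu2\diff\bar B_t,\qquad\kappa:=\frac{4ab-\nu^2}8\ge\frac{ab}4.
\end{equation}
Integrating \eqref{Lamperti} shows that $\int_0^T\sigma_t^{-1}\diff t$ is bounded in $L^2(\Q)$, uniformly in $z$.

Let primes refer to a second vector $z'$. The difference $\Delta:=\sigma-\sigma'$ satisfies $\Delta_t=\Xi_t-\int_0^t\vartheta_u\Delta_u\diff u$, where $\vartheta:=\kappa/(\sigma\sigma')+a/2\ge0$ and
\[
\Xi_t:=\sqrt v-\sqrt{v'}+\int_0^t\Big(\frac{\kappa-\kappa'}{\sigma_u'}-\frac{a-a'}2\sigma'_u\Big)\diff u+\frac{\nu\bar B_t-\nu'\bar B_t'}2.
\]
Solving this linear equation gives $\Delta_t=\Xi_t-\int_0^t\vartheta_u\exp(-\int_u^t\vartheta)\,\Xi_u\diff u$. Hence $\sup_t|\Delta_t|\le2\sup_t|\Xi_t|$. The coefficients of $\nu\bar B$ with respect to $(\tilde W^0,\tilde W^1,\tilde B^1)$ are $1/2$-H\"older functions of $z$. Therefore $\E[\sup_t|\Xi_t|^2]\le C|z-z'|$, as required.

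Finally, the solution is strong and $X^1(z)$ is continuous in probability with respect to $y$. So a jointly measurable map $F$ exists.
\end{proof}

\begin{corollary}\label{CorHeston}
Consider the model \eqref{CCH} under Assumption \ref{AssHeston}, with $\mathcal I$ of positive length. Then Theorem \ref{ThmTwo} holds, and Theorem \ref{ThmExchange} holds for every $\alpha$ satisfying Assumption \ref{AssMeasure}. If the spot ranges over an interval of positive length and $0$ is interior to $\mathcal I$, Theorem \ref{ThmCall} holds with $K=x_0$. Thus two is the least number of hidden layers that permits size $\mathfrak Cd^{\mathfrak p}\varepsilon^{-\mathfrak q}$ under all sampling measures. This is true for $\Uex$ and, under the last two conditions, for $\Ucall$.
\end{corollary}
\begin{proof}
Apply Lemma \ref{LemHeston}, and note that $X^i_T$ is proportional to $x$ and has mean $x$.
\end{proof}

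\subsection{The Black--Scholes case}
The next result shows that the order of the exponent in Theorem \ref{ThmExchange} cannot be raised under its assumptions.

\begin{theorem}\label{ThmSharp}
In \eqref{CCH}, fix all parameters except $\rho$, with $\nu=0$ and $b=v$. Let $\alpha$ be the uniform distribution on a compact interval $\mathcal I\subset(-1,1)$ of positive length. There are $c_7,c_8,\varepsilon_0>0$ such that for all sufficiently large even $d$ and $e^{-\sqrt d}\le\varepsilon\le\varepsilon_0$,
\[
d^{\,c_7\log(1/\varepsilon)}\le\mathsf N(\Uex,\alpha^{\otimes d},\varepsilon)\le d^{\,c_8\log(1/\varepsilon)}.
\]
The upper bound is achieved by ReLU networks, and holds for all even $d$ and $\varepsilon\in(0,1/2)$.
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{ThmExchange} with $k=\lfloor\log(1/\varepsilon)/c_4\rfloor\le\sqrt d/c_4$.

For the upper bound, let $\Pi_k$ be the orthogonal projection in $L^2(\alpha^{\otimes d})$ onto sums of functions of at most $k$ variables, where $k\ge2$. The first term in \eqref{Fourier} now vanishes, and the product there is $\Phi_t:=\prod_i\phi(e_it,\rho_i)$. Its orthogonal (Hoeffding) decomposition is
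\begin{equation}\label{Hoeffding}
\Phi_t=\sum_{S\subseteq\{1,\dots,d\}}\ \prod_{i\notin S}\bar\phi(e_it)\prod_{i\in S}\big(\phi(e_it,\rho_i)-\bar\phi(e_it)\big).
\end{equation}
Put $w:=\tilde W^0_T/\sqrt T$ and $A:=x\exp(\sqrt{vT}|w|)$.

\textit{Step One: interactions of high order are small.} Given $\G$, we have $X^1(\rho)=A_\rho Y_\rho$, where $A_\rho:=\E[X^1(\rho)\mid\G]\le A$ and $Y_\rho$ is lognormal with mean one and log-variance $vT(1-\rho^2)$. Hence $|\phi-1|\le\min(2,|t|A_\rho)$. The densities of the $Y_\rho$ are uniformly bounded below on $[1,2]$, so
\[
1-|\phi|^2\ge c\int_1^2\!\!\int_1^2\big(1-\cos(tA_\rho(u-u'))\big)\diff u\diff u'\ge c\min(1,t^2A_\rho^2).
\]
It follows that $|\phi-1|^2\le C(1-|\phi|^2)$. Let $\mathsf b:=|\bar\phi|^2$ and $\mathsf v:=\int|\phi-\bar\phi|^2\diff\alpha\le\int|\phi-1|^2\diff\alpha$. Then $\mathsf v\le t^2A^2$ and $\mathsf v\le C(1-\mathsf b-\mathsf v)$. The latter means that $\mathsf v\le\lambda(1-\mathsf b)$ for a deterministic $\lambda\in(0,1)$. By \eqref{Hoeffding}, the binomial theorem and $\binom dj\le d^2\binom{d-2}{j-2}$,
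\[
\|\Phi_t-\Pi_k\Phi_t\|^2_{L^2(\alpha^{\otimes d})}=\sum_{j>k}\binom dj\mathsf b^{d-j}\mathsf v^j\le\lambda^{k-1}\min(1,d\mathsf v)^2.
\]
Minkowski's inequality in \eqref{Fourier} now gives
\begin{equation}\label{Tail}
\|\Uex-\Pi_k\Uex\|_{L^2(\alpha^{\otimes d})}\le\frac{\lambda^{(k-1)/2}}{\pi\sqrt d}\,\E\int_0^\infty\min(1,dA^2t^2)\frac{\diff t}{t^2}=\frac2\pi\E[A]\lambda^{(k-1)/2}.
\end{equation}

\textit{Step Two: interactions of low order.} We bound the norm $\|\Pi_k\Uex\|_{\mathcal B}$ defined in Appendix \ref{AppDNN}. Given $\G$, the variable $\bar W^{1,\rho}_T/\sqrt T$ has the $\mathcal N(\rho w,1-\rho^2)$ density $g_\rho$. With $\tilde u:=(u-\rho w)/\sqrt{1-\rho^2}$, direct differentiation shows that
\begin{equation}\label{Density}
|\partial_\rho^rg_\rho(u)|\le C(1+|w|)^2(1+|\tilde u|)^4g_\rho(u),\qquad r=0,1,2.
\end{equation}
Combining this with $|e^{\ii tX}-1|\le\min(2,|t|X)$, we obtain
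\[
\|\phi(t,\cdot)-\bar\phi(t)\|_{C^2(\mathcal I)}\le C(1+|w|)^2\min(1,|t|A).
\]
By \eqref{Fourier}, \eqref{Hoeffding} and \eqref{BarronProduct}, the component of $\Uex$ indexed by a set of size $j\ge2$ has $\mathcal B$-norm at most
\[
C^j\,\E\Big[(1+|w|)^{2j}\int_0^\infty\min(1,tA)^2\frac{\diff t}{t^2}\Big]=2C^j\,\E[(1+|w|)^{2j}A]\le C^jj!.
\]
The payoff has $L^2(\Q)$-norm at most $C\sqrt d$. By \eqref{Density} and the Cauchy--Schwarz inequality, $\Uex$ thus has $C^2$-norm at most $C\sqrt d$ in each single variable. So the components with $j\le1$ have total $\mathcal B$-norm at most $Cd^{3/2}$. Since $\binom djj!\le d^j$, we conclude that $\|\Pi_k\Uex\|_{\mathcal B}\le(Cd)^k$.

Choose $k\le C\log(1/\varepsilon)$ such that \eqref{Tail} is at most $\varepsilon/2$. By \eqref{Barron}, $\Pi_k\Uex$ is within $\varepsilon/2$ of a ReLU network with one hidden layer of at most $C(Cd)^{2k}\varepsilon^{-2}\le d^{\,c_8\log(1/\varepsilon)}$ neurons.
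\end{proof}

If the box allows perfect correlation, there is a sampling measure for which the width is exponential in $d$ at polynomial accuracy.

\begin{proposition}
Suppose that, for some $x_0,v_0,\delta>0$ and fixed $a,\rho_V$, the box $\Z$ of Assumption \ref{AssHeston} contains all points with $|x-x_0|\le\delta$, $|v-v_0|\le\delta$, $b=v$, $\nu=0$ and $\rho=1$. For every sufficiently large $d=4m$ there is a probability measure $\mu^d$ on $\Z^d$ with
\[
\mathsf N(\Uex,\mu^d,d^{-5/2})>2^{d/4-3}.
\]
\end{proposition}
\begin{proof}
At these points $X^i(z)=xY(v)$, where $Y(v):=\exp(\sqrt v\,\tilde W^0_T-vT/2)$ is a smooth $L^1(\Q)$-valued function of $v$. Let $r\in(0,\delta]$ and draw $(\xi,\zeta)$ from $\varsigma_m$. For each $j\le m$, give two assets of the first basket the values $(x,v)=(x_0\pm\delta\xi_j,v_0\pm r\zeta_j)$, and two assets of the second basket the values $(x_0\mp\delta\xi_j,v_0\pm r\zeta_j)$. Let $\mu^d$ be the resulting law. Taylor's formula and $\sum_j|\xi_j||\zeta_j|^3\le1$ give, in $L^1(\Q)$,
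\[
\sum_ie_iX^i(z_i)=2\delta\sum_j\xi_j\big(Y(v_0+r\zeta_j)-Y(v_0-r\zeta_j)\big)=4\delta r(\xi\cdot\zeta)Y'(v_0)+O(r^3).
\]
The variable $Y'(v_0)$ is non-zero and centred. Hence $\sqrt d\,\Uex=2\delta r\,\E|Y'(v_0)|\,|\xi\cdot\zeta|+O(r^3)$. By Lemma \ref{LemSphere}, every $f\in\mathcal R_N$ with $N\le2^{m-3}$ has error at least $d^{-1/2}(c\,rm^{-5/4}-Cr^3)$. If $r$ is a sufficiently small constant times $m^{-5/8}$, this is at least $cd^{-19/8}$, which exceeds $d^{-5/2}$ for large $d$.
\end{proof}

\section{Deep Calibration of a Cross-Correlated Rough Bergomi Model}\label{SecBergomi}
Section \ref{SecGeneral} makes no use of the Markov property, so it also covers rough volatility. We couple $d$ copies of the truncated rough Bergomi model of \cite[Section 4]{BGW} in the same way as in \eqref{CCH}. Fix $D\ge1$ and put $\chi_D(u):=\min(\max(1/D,e^u),D)$. An asset with parameters $z=(x,\nu,\eta,H,\rho_V,\rho)$ follows
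\begin{equation}\label{rB}
\begin{cases}
\diff X^i_t=\sigma^i_tX^i_t\diff\bar W^{i,\rho}_t,\quad X_0^i=x,\\[1mm]
\sigma^i_t=\sqrt\nu\,\chi_D\Big(\eta\sqrt{H/2}\int_0^t(t-u)^{H-1/2}\diff\bar B^i_u-\frac14\eta^2t^{2H}\Big).
\end{cases}
\end{equation}

\begin{corollary}
Let $\Z$ be a compact box in $(0,\infty)^3\times(0,1/2)\times[-1,1]^2$, with $\mathcal I$ of positive length. Then all conclusions of Corollary \ref{CorHeston} hold for the model \eqref{rB}, with constants that may depend on $D$.
\end{corollary}
\begin{proof}
The volatility is positive and uniformly bounded. The prices are therefore martingales with uniformly bounded moments of each order. On the range of $H$, the map $H\mapsto(u\mapsto u^{H-1/2})$ is Lipschitz into $L^2(0,T)$, and $H\mapsto t^{2H}$ is Lipschitz uniformly in $t\in[0,T]$. The coefficients of $\bar B^1$ are $1/2$-H\"older in $z$, and $\chi_D$ is Lipschitz. It\^o's isometry thus gives $\sup_t\E|\sigma_t^z-\sigma_t^{z'}|^2\le C|z-z'|$. Lemma \ref{LemVerify} applies, and we conclude as for the Heston model.
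\end{proof}

\appendix
\section{Appendix}
\subsection{Neural networks}\label{AppDNN}
A DNN with $h$ hidden layers is a composition of $h+1$ affine maps, with the ReLU $u\mapsto u^+$ applied coordinatewise between consecutive maps. As in \cite{BGW}, its size is the number of non-zero weights and biases. A real-valued DNN with one hidden layer and size at most $N$ belongs to $\mathcal R_N$. Our lower bounds on $\mathsf N$ are therefore also lower bounds on the size.

For $G:\mathcal I^d\to\mathbb C$, let $\|G\|_{\mathcal B}$ be the infimum of $\int(1+\|\xi\|_1)|\mathfrak n|(\diff\xi)$ over all complex measures $\mathfrak n$ on $\R^d$ such that $G(u)=\int e^{\ii\xi\cdot u}\mathfrak n(\diff\xi)$ on $\mathcal I^d$. We apply Barron's theorem \cite[Theorem 1]{Barron} on $[-1,1]^d$ with the sigmoid $u^+-(u-1)^+$. It states that for real $G$, any probability measure $\mu$ on $\mathcal I^d$ and any $N\ge1$, some ReLU network $f$ with one hidden layer of $2N$ neurons satisfies
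\begin{equation}\label{Barron}
\|G-f\|_{L^2(\mu)}\le C\|G\|_{\mathcal B}N^{-1/2},
\end{equation}
with an absolute constant $C$.

Fix a bounded linear operator that extends functions in $C^2(\mathcal I)$ to $C^2$-functions supported in $[-2,2]$. For such an extension $g$, the Cauchy--Schwarz inequality and Plancherel's identity give $\int(1+|\xi|)|\hat g(\xi)|\diff\xi\le C\|g\|_{C^2(\mathcal I)}$. Since $1+\|\xi\|_1\le\prod_i(1+|\xi_i|)$, it follows that
\begin{equation}\label{BarronProduct}
\Big\|\prod_{i\in S}g_i(u_i)\Big\|_{\mathcal B}\le C^{|S|}\prod_{i\in S}\|g_i\|_{C^2(\mathcal I)}.
\end{equation}

\subsection{Proofs of Section \ref{SecGeneral}}\label{AppProofs}
\begin{proof}[Proof of Lemma \ref{LemVerify}]
Part (i) is clear. The price process $(X_t)$ is a square-integrable martingale, so $\E[X_T\bar W_T^{1,\rho}]=\E\int_0^TX_t\sigma_t^z\diff t>0$. This is (iii).

For (ii), write $X=X^1(z)$, $X'=X^1(z')$ and $\Delta=\log X-\log X'$. The quadratic variation of $\bar W^{1,\rho}-\bar W^{1,\rho'}$ has density at most $C|\rho-\rho'|$. It\^o's isometry and the Cauchy--Schwarz inequality therefore give $\E|\Delta|\le C|z-z'|^{1/2}$. Moreover $|X-X'|\le(X+X')\min(1,|\Delta|)$. With $1/q+1/q'=1/2$, H\"older's inequality yields
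\[
\|X-X'\|_2\le C(\E|\Delta|)^{1/q'}\le C|z-z'|^{1/(2q')}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemSphere}]
Let $Y_{k,1},\dots,Y_{k,n_k}$ be a real orthonormal basis of the spherical harmonics of degree $k$, where
\[
n_k=\frac{(2k+m-2)(k+m-3)!}{k!\,(m-2)!}.
\]
Put $M_k(h):=(\int h(\xi,\zeta)Y_{k,i}(\xi)Y_{k,j}(\zeta)\diff\varsigma_m)_{i,j\le n_k}$. A ridge function $h$ depends only on $w\cdot\xi$ and $w'\cdot\zeta$ for two unit vectors $w,w'$. The Funk--Hecke formula, applied in each variable, shows that $M_k(h)$ is a multiple of $(Y_{k,i}(w)Y_{k,j}(w'))_{i,j}$. So $M_k(f)$ has rank at most $N$.

The same formula gives $M_k(|\xi\cdot\zeta|)=\lambda_kI$, where the $\lambda_k$ are the eigenvalues of the cosine transform. By \cite[Section 3.4]{Groemer}, these satisfy
\[
\lambda_0=\int|\xi_1|\diff\varsigma_m,\qquad\lambda_{k+2}=-\frac{k-1}{k+m+1}\lambda_k\quad\text{for even }k\ge0.
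\]
H\"older's inequality and the second and fourth moments of $\xi_1$ give $\lambda_0^2\ge1/(3m)$. For $E_k:=\lambda_k^2n_k$ and even $k$ we obtain
\[
\frac{E_{k+2}}{E_k}\ge\frac{(k-1)^2}{(k+1)(k+2)}\cdot\frac{(k+m-1)(k+m-2)}{(k+m+1)^2}\ge\frac{(k-1)^2}{(k+1)(k+2)}\Big(1-\frac5m\Big).
\]
The first factor is positive and equals $1-5/k+O(k^{-2})$ as $k\to\infty$. Also $(1-5/m)^m\ge e^{-10}$ for $m\ge10$. Multiplying the ratios gives $E_k\ge cm^{-1}k^{-5/2}$ for even $k\in[2,2m]$.

For $k\ge m$ we have $n_k\ge\binom{k+m-2}{m-2}\ge2^{m-2}\ge2N$. By Bessel's inequality and \eqref{Rank}, the squared error is therefore at least
\[
\sum_{\substack{m\le k\le2m\\k\text{ even}}}\lambda_k^2(n_k-N)\ge\frac12\sum_{\substack{m\le k\le2m\\k\text{ even}}}E_k\ge cm^{-5/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemFeatures}]
After dropping constant coordinates and making an affine change of variables, we may assume that $\Z=[0,\pi]^s$. Extend $z\mapsto X^1(z)$ to a map that is even and $2\pi$-periodic in each coordinate. It remains $\gamma$-H\"older with values in $L^2(\Q)$.

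Convolve it with the product of $s$ Fej\'er kernels of order $\mathsf n$. Each kernel is a probability density on $[-\pi,\pi]$ whose absolute moment of order $\gamma$ is at most $C\mathsf n^{-\gamma}$. For $\mathsf n=\lceil C\delta^{-1/\gamma}\rceil$, the convolution is thus within $\delta/2$ of $X^1(z)$ in $L^2(\Q)$, uniformly in $z$. It is a combination of at most $C\mathsf n^s$ functions $\cos(j\cdot z)$ with $j\in\mathbb Z^s$ and $\|j\|_\infty\le\mathsf n$. The coefficients are functionals of $(\tilde W^0,\tilde W^1,\tilde B^1)$ with $L^2(\Q)$-norm at most $C$.

Now replace the cosine on $[-\pi s\mathsf n,\pi s\mathsf n]$ by its piecewise linear interpolant with mesh $c\delta\mathsf n^{-s}$. For small $c$, this adds at most $\delta/2$ to the error. Each interpolant is a combination of at most $C\mathsf n^{s+1}/\delta$ ReLU units, one of which is constant. Altogether $N_\delta\le C\mathsf n^{2s+1}/\delta$, and the claim follows with $c_6:=1+(2s+1)/\gamma$.
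\end{proof}

\end{document}
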